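\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nT}[1]{|\!|\!|#1|\!|\!|_T}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Ben}{\mathrm{Ben}_T}
\newcommand{\Pot}{\mathrm{Pot}_T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Resource allocation in open multi-agent systems:\\ the optimal regret on every network}
\author{Claude}
\date{Autonomous unpublished manuscript}

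\begin{document}
\maketitle

\begin{abstract}
Agents that share a budget through random pairwise exchanges cannot stay at the optimal allocation if they keep being replaced. We determine how much they must lose, on an arbitrary network. The answer is given by the spectrum of one matrix, the square root of a suitably reweighted Laplacian. For random replacements, it gives the best ratio of dynamical regret to potential benefit that an omniscient algorithm can reach: exactly when the costs are quadratic with equal curvatures, and up to factors depending only on the condition number for every distribution of smooth, strongly convex costs. A second formula covers adversarial replacements. We then construct a distributed first-order algorithm that is feasible at all times and matches both formulas, up to powers of the condition number and of the logarithm of the largest edge resistance. If agents are replaced at rate $\rho$, it loses a fraction $O(\rho\log(1/\rho))$ of the potential benefit on every connected graph of bounded degree, whatever its size. This is optimal on the cycle, where Random Coordinate Descent can lose $\Omega(\sqrt\rho)$.
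\end{abstract}

\section{Introduction}
In the resource allocation problem, $n$ agents with local costs $f_i:\R^p\to\R$ and demands $d_i\in\R^p$ must solve
\begin{equation}\label{eq:RA}
\min_{x\in\R^{np}} f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^n x_i=\sum_{i=1}^n d_i .
\end{equation}
Standard distributed methods move resource between neighbours in proportion to the difference of their marginal costs, so that the constraint holds at all times \cite{XB}. The version with random pairwise exchanges is the Random Coordinate Descent algorithm (RCD) \cite{Nec}.

In an \emph{open} system, agents are replaced while the algorithm runs \cite{HM}, and the solution of \eqref{eq:RA} keeps moving. Vizuete, Monnoyer de Galland, Hendrickx, Frasca and Panteley \cite{src} measure performance by the \emph{dynamical regret}, the cost accumulated in excess of the instantaneous optimum. They compare it with the \emph{potential benefit}, which is the regret of agents that do not collaborate. They bound both from above, for RCD on the complete graph, and leave open the questions of lower bounds, of more general settings, and of whether another algorithm can do better. On general graphs, the distance from RCD to the optimum is bounded from above in \cite{TAC}. Quadratic allocation problems with temporal coupling in open networks are treated in \cite{Doan}. Lower bounds valid for all algorithms are known for open average consensus \cite{MH}, where they come from the time that information takes to spread.

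Two other lines of work are related. In closed systems, momentum replaces the spectral gap by its square root. This holds even with random pairwise exchanges, at the price of a factor depending on the largest edge resistance \cite{Even}, and synchronous gossip can also be tuned to the spectral dimension \cite{BBG}. These results concern the decay of an initial error, whereas replacements excite all modes of the network at all times. For linear systems under persistent noise, the limits of local feedback on lattices are studied in \cite{Bam,Teg}. Centralized linear-quadratic designs on networks appear in \cite{CR,Kan}, and square roots of Laplacians are familiar in that context.

In this work, we characterize the best achievable regret on an arbitrary network with arbitrary edge rates. We associate with the network an \emph{exchange matrix} $M$, with nonzero eigenvalues $\sigma_2\le\dots\le\sigma_n$. When each agent is replaced at rate $\rho$, the relevant quantity is
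\begin{equation}\label{eq:S}
S(\rho):=1-\frac1{n-1}\sum_{k=2}^n\Big(\frac{\sigma_k}{\sigma_k+\rho}\Big)^2 .
\end{equation}
Let $\kappa$ be the condition number of the costs. For every distribution of the joining agents, every algorithm loses at least a fraction $S(\rho)/\kappa$ of the potential benefit, even if it observes the whole system, and $S(\rho)$ is the exact optimum when $\kappa=1$ (Theorem~\ref{thm:RR}). The obstruction is thus the transport of the resource, and it persists with complete information. An adversary that chooses the costs forces one additional term (Theorem~\ref{thm:AR}).

Our main result is that a single distributed algorithm matches both bounds, for general convex costs and without knowing how they are generated (Theorem~\ref{thm:main}). For fixed $\kappa$, the gap is a constant on complete graphs and on graphs of bounded degree. On an arbitrary graph with uniform edge rates, it is polylogarithmic in the maximum degree. We do not determine the sharp dependence on $\kappa$.

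\section{Problem formulation}\label{sec:setting}
Norms are Euclidean, and $\norm x_A^2=\ip x{Ax}$. Matrices with $n$ columns act blockwise on $\R^{np}$. We write $\one^\perp=\{x:\sum_ix_i=0\}$ and denote by $\Pi$ the orthogonal projection on it. Inverses and other functions of a Laplacian, or of its square root, are taken on $\one^\perp$ and extended by zero on $\one$. For a random process $X^t$ we set
\[
\nT X^2:=\E\int_0^T\norm{X^t}^2dt ,
\]
and we say that $X$ has \emph{drift} $Y$ if $X^t-\int_0^tY$ is a martingale. Time superscripts are often omitted. The letter $C$ denotes absolute constants.

\subsection{Open resource allocation problem}
The agents occupy the $n\ge2$ nodes of a connected undirected graph $G=(\mathcal V,\mathcal E)$. The pair $(f_i,d_i)$ is called the \emph{type} of agent $i$.

\begin{assumption}[Types]\label{ass:types}
Each cost $f_i:\R^p\to\R$ is $\alpha$-strongly convex and $\beta$-smooth, and $\norm{\argmin f_i-d_i}\le1$. We set $\kappa=\beta/\alpha$.
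\end{assumption}

\begin{assumption}[Events]\label{ass:events}
Each edge $e$ is activated at rate $w_e>0$, and each agent is replaced at rate $\rho>0$, according to independent Poisson clocks. The unit of time is such that $\sum_{e\ni i}w_e\le1$ for all $i$.
\end{assumption}

The sequence of events is then i.i.d., as in \cite{src,TAC}. We consider two ways of generating the types.
\begin{itemize}
\item \textbf{Random replacements (RR):} all types, including the initial ones, are drawn independently from an arbitrary common distribution.
\item \textbf{Adversarial replacements (AR):} an adversary chooses the initial types. At each replacement it chooses the new type, knowing the node concerned and the whole past.
\end{itemize}

\subsection{Admissible algorithms and reformulation}
A leaving agent hands its memory and its net exchange $x_i-d_i$ over to its successor, so replacements preserve the constraint. We may therefore use $x_i-d_i$ as the variable and $f_i(d_i+\cdot)$ as the cost. From now on the feasible set is $\one^\perp$, the minimizer $a_i$ of $f_i$ satisfies $\norm{a_i}\le1$, and a replacement leaves $x$ unchanged. The selfish strategy is $x=0$, which is also the initial state.

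For $e=(i,j)$, let $b_e\in\R^n$ have entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. An \emph{algorithm} changes $x$ only when an edge $e$ is activated, and does so by a transfer
\[
x^+=x+b_e\otimes u,\qquad u\in\R^p .
\]
In general $u$ may be any randomized function of the past of the whole system, and we then call the algorithm \emph{omniscient}. It is \emph{distributed} if each agent uses only fixed parameters, the elapsed time, its own type and memory, and the messages received when one of its edges is activated.

\begin{remark}
The hand-over of the allocation follows \cite{TAC}, and so does the absence of sign constraints. In \cite{src}, a leaving agent spreads its surplus over the complete graph, and $x_i\ge0$ is required. Our algorithm does not enforce sign constraints.
\end{remark}

\subsection{Performance metrics}
Let $x^{*,t}$ minimize the current total cost $f^t$ on $\one^\perp$. In continuous time, the dynamical regret, potential benefit and benefit of \cite{src} are
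\[
\Reg=\int_0^T\!\big(f^t(x^t)-f^t(x^{*,t})\big)dt,\quad
\Pot=\int_0^T\!\big(f^t(0)-f^t(x^{*,t})\big)dt,\quad
\Ben=\Pot-\Reg .
\]
Under RR we assume $\E\Pot>0$, since otherwise there is nothing to gain. All agents have the same gradient at $x^*$, so
\begin{equation}\label{eq:sandwich}
\tfrac\alpha2\norm{x-x^*}^2\le f(x)-f(x^*)\le\tfrac\beta2\norm{x-x^*}^2\qquad\text{for }x\in\one^\perp .
\end{equation}

\subsection{Exchange matrix and objective}
Let $L=\sum_ew_eb_eb_e^\top$ be the Laplacian, with eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$, and let
\[
\chi:=\max_{e\in\mathcal E}\ b_e^\top L^{-1}b_e\ \ge1
\]
be the largest effective resistance of an edge. If $G$ has maximum degree $\Delta$ and $w_e=1/\Delta$, then $\chi\le\Delta$. On the complete graph with these rates, $\chi\le2$.

The following lemma defines $M$. Its fixed-point argument is the one used for Lewis weights in \cite{CP}.

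\begin{lemma}[Exchange matrix]\label{lem:M}
There is a unique symmetric matrix $M\succeq0$ with kernel spanned by $\one$ such that
\begin{equation}\label{eq:M}
M^2=\sum_{e\in\mathcal E}\frac{w_e}{r_e}\,b_eb_e^\top,\qquad r_e:=b_e^\top M^{-1}b_e .
\end{equation}
It satisfies
\begin{equation}\label{eq:Mprop}
M\preceq I,\qquad \frac L{2\chi}\preceq M^2\preceq\frac L2,\qquad b_e^\top M^{-2}b_e\le\chi^2r_e .
\end{equation}
\end{lemma}
\begin{proof}
For $r\in\R_{>0}^{\mathcal E}$, let $M_r=(\sum_ew_eb_eb_e^\top/r_e)^{1/2}$ and $F(r)_e=b_e^\top M_r^{-1}b_e$. If $r\le cr'$ entrywise, then $M_r^2\succeq M_{r'}^2/c$. The square root is operator monotone, so $F(r)\le\sqrt c\,F(r')$. Hence $F$ is a $\frac12$-contraction for the complete metric $\max_e|\log(r_e/r_e')|$, and it has a unique fixed point.

Since $r_e\ge2/\norm M$, we have $M^2\preceq\norm ML/2\preceq\norm MI$. Thus $\norm M\le1$, $r_e\ge2$ and $M^2\preceq L/2$. Let $\bar r=\max_er_e$. Then $M^2\succeq L/\bar r$, so $b_e^\top M^{-2}b_e\le\bar r\chi$. The Cauchy--Schwarz inequality gives $r_e^2\le2b_e^\top M^{-2}b_e$, whence $\bar r\le2\chi$. Finally $b_e^\top M^{-2}b_e\le2\chi^2\le\chi^2r_e$.
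\end{proof}

Our objective is to express the optimal regret through $S=S(\rho)$, defined in \eqref{eq:S}, and
\begin{equation}\label{eq:B}
B:=\frac1n\max\Big\{\norm{\rho(\rho I+M)^{-1}v}^2:\ v\in\R^{np},\ \norm{v_i}\le1\text{ for all }i\Big\}.
\end{equation}
The function $S(\cdot)$ is increasing and concave, $S(0)=0$, and
\begin{equation}\label{eq:Sequiv}
\sum_{k=2}^n\frac\rho{\rho+\sigma_k}\le(n-1)S\le2\sum_{k=2}^n\frac\rho{\rho+\sigma_k}.
\end{equation}

\section{Lower bounds on the dynamical regret}
We begin with the effect of one replacement on the optimum; see \cite{TAC} for related estimates.

\begin{lemma}\label{lem:jump}
One has $\norm{x_i^*}\le2\kappa$ for all $i$. If a replacement of agent $i$ changes $x^*$ by $\delta^i\in\one^\perp$, then
\[
\norm{\delta^i_j}\le\frac{\kappa}{n-1}\norm{\delta^i_i}\quad(j\ne i),\qquad
\sum_{j\ne i}\norm{\delta^i_j}^2\le\frac\kappa{n-1}\norm{\delta_i^i}^2 .
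\]
\end{lemma}
\begin{proof}
Let $\lambda$ be the common value of the $\nabla f_i(x_i^*)$. Cocoercivity gives $\norm\lambda^2/\beta\le\ip\lambda{x_i^*-a_i}$. Summing over $i$ yields $\norm\lambda\le\beta$, so $\norm{x_i^*-a_i}\le\kappa$.

Let $\lambda'$ be the change of $\lambda$ at the replacement. For $j\neq i$, both $\norm{\lambda'}^2/\beta$ and $\alpha\norm{\delta_j^i}^2$ are at most $\ip{\lambda'}{\delta^i_j}$. These inner products sum to $-\ip{\lambda'}{\delta_i^i}$. Therefore $\norm{\lambda'}\le\beta\norm{\delta_i^i}/(n-1)$, $\norm{\delta_j^i}\le\norm{\lambda'}/\alpha$, and $\alpha\sum_{j\ne i}\norm{\delta_j^i}^2\le\norm{\lambda'}\norm{\delta_i^i}$.
\end{proof}

The next proposition solves the problem of tracking $x^*$ in mean square. The best rule aims at a discounted forecast $z$ of the future optimum, a principle known from linear-quadratic tracking (see, e.g., \cite{GP}).

\begin{proposition}\label{prop:track}
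Let $z^t\in\one^\perp$ be a bounded adapted process with drift $M(z-x^*)$, which jumps only at replacements and is Lipschitz in between. Then every algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\nT{x-x^*}^2}T\ \ge\ \liminf_{T\to\infty}\frac{\nT{x^*}^2-\nT z^2}T .
\]
Under the omniscient rule
\begin{equation}\label{eq:greedy}
x^+=x-r_e^{-1}b_eb_e^\top M^{-1}(x-z),
\end{equation}
one has $\nT{x-x^*}^2\le\nT{x^*}^2-\nT z^2+O(1)$ as $T\to\infty$.
\end{proposition}
\begin{proof}
Let $R(T)=\nT{x-x^*}^2$. We may assume that $R(T)$ is finite for all $T$, as it is under the linear rule \eqref{eq:greedy}. Define
\[
V=\ip x{M^{-1}(x-2z)}=\norm{x-z}_{M^{-1}}^2-\norm z_{M^{-1}}^2 .
\]
A transfer $u$ on the edge $e$ changes $V$ by
\[
r_e\norm u^2+2\ip u{b_e^\top M^{-1}(x-z)}\ \ge\ -r_e^{-1}\norm{b_e^\top M^{-1}(x-z)}^2,
\]
with equality under \eqref{eq:greedy}. By \eqref{eq:M}, the right-hand sides weighted by the rates $w_e$ sum to $-\norm{x-z}^2$. The motion of $z$ contributes the drift $-2\ip x{z-x^*}$. Both terms are integrable, and their sum is $\norm{x^*}^2-\norm z^2-\norm{x-x^*}^2$. Since $V^0=0$,
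\begin{equation}\label{eq:verif}
R(T)+\E V^T\ \ge\ \Theta(T):=\nT{x^*}^2-\nT z^2 ,
\end{equation}
with equality under \eqref{eq:greedy}. The second claim follows because $V$ is bounded below.

As $z$ and $x^*$ are bounded, there is a $c>0$ such that $\E V^T\le c(1+R'(T))$ for almost all $T$. Then \eqref{eq:verif} gives $R+cR'\ge\Theta-c$, that is,
\[
R(T)\ge\frac1c\int_0^Te^{-(T-t)/c}\,(\Theta(t)-c)\,dt .
\]
Dividing by $T$ proves the first claim.
\end{proof}

\subsection{Random replacements}
Suppose that the law of a random $X\in\one^\perp$ is invariant under permutations of the agents. Then the matrix $(\E\ip{X_i}{X_j})_{ij}$ is a multiple of $\Pi$, so that for any function $F$,
\begin{equation}\label{eq:sym}
\E\ip X{F(M)X}=\frac{\E\norm X^2}{n-1}\sum_{k=2}^nF(\sigma_k).
\end{equation}
Under RR this applies to $x^*$, which does not depend on the graph. Let $\Sigma=\E\norm{x^*}^2$. The optimum has the same law before and after a replacement, so Lemma~\ref{lem:jump} gives
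\begin{equation}\label{eq:jumpRR}
\sum_i\E\norm{\delta_i^i}^2\le4\Sigma,\qquad \sum_i\E\norm{\delta^i}^2\le8\kappa\Sigma .
\end{equation}

\begin{theorem}\label{thm:RR}
Under RR, for every network and every distribution of types, all algorithms satisfy
\[
\liminf_{T\to\infty}\frac{\E\Reg}{\E\Pot}\ge\frac S\kappa ,
\]
and some omniscient algorithm satisfies $\limsup_{T}\E\Reg/\E\Pot\le4\kappa^2S$. If $\kappa=1$, the ratio for this algorithm converges to $S$.
\end{theorem}
\begin{proof}
The optimum is a bounded function of $n$ independent types. Let $E_i$ denote integration over the type of agent $i$. The Hoeffding decomposition \cite{ES} is $x^*=\sum_{m=0}^nx^{(m)}$, where
\[
x^{(m)}=\sum_{|\mathcal A|=m}\ \prod_{i\in\mathcal A}(I-E_i)\prod_{i\notin\mathcal A}E_i\ x^* .
\]
The $x^{(m)}$ are bounded, lie in $\one^\perp$ and have permutation-invariant laws. In particular $x^{(0)}=\E x^*=0$. The $E_i$ are commuting orthogonal projections in $L^2$, so the coordinates of different $x^{(m)}$ are uncorrelated. With $\Sigma_m=\E\norm{x^{(m)}}^2$, we obtain from \eqref{eq:jumpRR}
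\begin{equation}\label{eq:ES}
\sum_m\Sigma_m=\Sigma,\qquad
\sum_mm\Sigma_m=\sum_i\E\norm{(I-E_i)x^*}^2=\frac12\sum_i\E\norm{\delta^i}^2\le4\kappa\Sigma .
\end{equation}

The types form a stationary Markov process with generator $\rho\sum_i(E_i-I)$. Hence $x^{(m)}$ has drift $-m\rho x^{(m)}$, and
\[
z=\sum_{m\ge1}M(M+m\rho I)^{-1}x^{(m)}
\]
has drift $M(z-x^*)$. By \eqref{eq:sym},
\[
\E\norm{x^*}^2-\E\norm z^2=\sum_{m\ge1}\Sigma_m\,S(m\rho).
\]
Since $S(\rho)\le S(m\rho)\le mS(\rho)$, this lies between $\Sigma S$ and $4\kappa\Sigma S$ by \eqref{eq:ES}. By \eqref{eq:sandwich}, $\E\Reg/\E\Pot$ is within a factor $\kappa$ of $\nT{x-x^*}^2/(T\Sigma)$, so Proposition~\ref{prop:track} gives both bounds. If $\kappa=1$, then $x^*=\Pi a$ and only the term $m=1$ is present.
\end{proof}

Thus, for $\kappa=1$, the largest fraction of the potential benefit that can be collected is exactly the average of $(\sigma_k/(\sigma_k+\rho))^2$. On the complete graph with $w_e=1/(n-1)$, one has $M=L/2$, and this fraction is $(1+2\rho(n-1)/n)^{-2}$.

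\subsection{Adversarial replacements}
An adversary can correlate the types of distant agents, and thereby force resource to cross the network.

\begin{theorem}\label{thm:AR}
Under AR, on every network, there is an adversary against which all algorithms satisfy
\[
\liminf_{T\to\infty}\frac{\E\Reg}T\ge\frac{\beta n}{12}(S+B).
\]
\end{theorem}
\begin{proof}
We use the costs $f_i(x_i)=\frac\beta2\norm{x_i-a_i}^2$, for which $x^*=\Pi a$. If the $a_i$ are independent uniform signs times a fixed unit vector, then $\E\Pot=\beta(n-1)T/2$. Theorem~\ref{thm:RR} with $\kappa=1$ then gives the lower bound $\beta nS/4$.

Next, let $v$ attain the maximum in \eqref{eq:B}. Start from $a=v/2$, and give $a_i=v_i\cos\rho t$ to an agent that joins node $i$ at time $t$. Then $x^*$ has drift $\rho(\Pi v\cos\rho t-x^*)$. Its mean is therefore $\bar x^t=\frac12(\cos\rho t+\sin\rho t)\Pi v$, and $x^*-\bar x$ has drift $-\rho(x^*-\bar x)$. Let $\bar z\in\one^\perp$ be the periodic solution of $\dot{\bar z}=M(\bar z-\bar x)$. The process
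\[
z=\bar z+M(M+\rho I)^{-1}(x^*-\bar x)
\]
satisfies the conditions of Proposition~\ref{prop:track}, and $\E\norm{x^*}^2-\E\norm z^2\ge\norm{\bar x}^2-\norm{\bar z}^2$. Along an eigenvector of $M$ with eigenvalue $\sigma$, the squared amplitude of $\bar z$ is $\sigma^2/(\sigma^2+\rho^2)$ times that of $\bar x$. The time average of $\norm{\bar x}^2-\norm{\bar z}^2$ is thus
\[
\tfrac14\ip v{\rho^2(\rho^2I+M^2)^{-1}v}\ge nB/4 .
\]
This gives the lower bound $\beta nB/8$. Finally, $\max(S/4,B/8)\ge(S+B)/12$.
\end{proof}

\section{Matching upper bounds for a distributed algorithm}

\subsection{The algorithm}
Rule \eqref{eq:greedy} suggests moving resource along the differences of the potential $M^{-1}\nabla f(x)$, whereas RCD uses the differences of $\nabla f(x)$. The matrix $M^{-1}$ is dense. However, $M^2$ is a Laplacian of $G$, and
\[
\frac1\sigma\asymp\sum_{l\ge0}\frac{2^{-l}}{4^{-l}+\sigma^2}\qquad(0<\sigma\le1),
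\]
which is a discrete form of the classical resolvent formula for fractional powers \cite{Bal}. The agents will produce each term of this sum with a damped wave equation on the graph. As in \cite{Even}, their variables follow local linear differential equations and jump when edges are activated. Combining several damping rates is an idea also used in centralized optimization \cite{Luc}.

Set
\[
N=1+\lceil2\log_2\chi\rceil,\qquad \gamma_l=2^{-l},\qquad \eps=\frac{10^{-6}}{\kappa N^2},\qquad \eta=\frac1{112},
\]
and fix an integer $K\ge N$ such that $\gamma_K\le\max(\rho,\sigma_2)$. For each \emph{level} $l=0,\dots,K$, agent $i$ stores vectors $y_i^l,v_i^l,q_i^l,\hat q_i^l$ and $u_i^{l,0},\dots,u_i^{l,N-1}$ in $\R^p$, all initially zero. Between events,
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot y_i^l&=\eps\Big(v_i^l+\frac1N\sum_{j=0}^{N-1}u_i^{l,j}-\gamma_ly_i^l\Big),&
\qquad\dot q_i^l&=\eps\gamma_l(y_i^l-q_i^l),\\
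\dot v_i^l&=\eps\gamma_l\big(\nabla f_i(x_i)/\beta-v_i^l\big),&
\dot{\hat q}_i^l&=\eps\gamma_l(q_i^l-\hat q_i^l),\\
\dot u_i^{l,j}&=-\eps(\gamma_l+\gamma_j)u_i^{l,j}.
\end{aligned}
\end{equation}
The potential of agent $i$ is $\phi_i=\sum_{l=0}^K(2q_i^l-\hat q_i^l)$. When the edge $e$ is activated, its endpoints exchange their values of $\phi$ and of the $y^l$, and perform, for all $l$ and $j$,
\begin{equation}\label{eq:kick}
x^+=x-\frac{\eps\eta}{r_e}b_eb_e^\top\phi,\qquad
v^{l+}=v^l-\frac\eps{r_e}b_eb_e^\top y^l,\qquad
u^{l,j+}=u^{l,j}-\frac\eps{r_e}b_eb_e^\top y^l .
\end{equation}

The pair $(y^l,v^l)$ carries the wave. The variables $u^{l,j}$ damp the noise caused by the random activation times. The combination $2q^l-\hat q^l$ removes the resonance of the wave without delaying slow signals; this is what prevents the errors of the levels from adding up to a factor $K$. The input of \eqref{eq:ode} is constant between two events involving agent $i$, so each such event requires one gradient evaluation and a closed-form update.

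\subsection{Analysis of the potential}
Components along $\one$ play no role in \eqref{eq:kick}. We thus project all variables on $\one^\perp$ and write $g=\Pi\nabla f(x)/\beta$. The dynamics have linear growth and bounded jump rates, so all second moments are finite on bounded time intervals.

Fix a level and drop the index $l$. Let $\mathcal N_e$ count the activations of $e$, and define the martingale
\[
dZ=\sum_er_e^{-1}b_eb_e^\top y\,(d\mathcal N_e-w_e\,dt).
\]
Let $s$ be the Laplace variable corresponding to $\eps^{-1}d/dt$, and let $\zeta=s+\gamma$. Along an eigenvector of $M$ with eigenvalue $\sigma\in(0,1]$, equations \eqref{eq:M}, \eqref{eq:ode} and \eqref{eq:kick} read
\[
\zeta y=v+\frac1N\sum_ju^j,\qquad \zeta v=\gamma g-\sigma^2y-\dot Z,\qquad(\zeta+\gamma_j)u^j=-\sigma^2y-\dot Z .
\]
Consequently
\begin{equation}\label{eq:tf}
y=\frac\gamma Hg-\frac\Gamma H\dot Z,\qquad 2q-\hat q=Wy,
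\end{equation}
where a transfer function applied to $\dot Z$ denotes a stochastic convolution, and
\[
\Gamma=1+\frac1N\sum_{j=0}^{N-1}\frac\zeta{\zeta+\gamma_j},\qquad H=\zeta^2+\sigma^2\Gamma,\qquad W=\frac{\gamma(2s+\gamma)}{\zeta^2}=1-\frac{s^2}{\zeta^2}.
\]
The function $H/\zeta=\zeta+\sigma^2/\zeta+\frac{\sigma^2}N\sum_j(\zeta+\gamma_j)^{-1}$ has positive real part when $\re s\ge0$, so these transfer functions are stable. For imaginary $s$, with $h=\max(|\zeta|,\sigma)$, we have
\begin{equation}\label{eq:pr}
|\zeta|^2\re\frac H\zeta\ \ge\ \gamma h^2+\frac{\sigma^2}N\sum_j\frac{|\zeta|^2\gamma_j}{(|\zeta|+\gamma_j)^2},
\qquad |\Gamma|\le2,\quad\re\Gamma\ge1,\quad|W|\le\frac{2\gamma}{|\zeta|}.
\end{equation}

We first bound the transfer function $\Phi(s,\sigma)=\sum_{l=0}^K\gamma_lW_l/H_l$ from $g$ to $\phi$.

\begin{lemma}\label{lem:gain}
For imaginary $s$ and $\sigma\in(0,1]$, one has $\sigma\gamma/|H|\le1$ at each level, and
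\[
\sigma|\Phi(s,\sigma)|\le8,\qquad
\sigma^2|\Phi(s,\sigma)-\Phi(0,\sigma)|\le28|s|,\qquad
\Phi(0,\sigma)\ge\frac1{5\max(\sigma,\gamma_K)}.
\]
\end{lemma}
\begin{proof}
Write $[c,c']=cc'/\max(c,c')^2$. Summing two geometric series shows that $\sum_l[\gamma_l,c]\le4$ for any $c>0$.

By \eqref{eq:pr}, $|H|\ge\gamma h^2/|\zeta|\ge\gamma\sigma$, which is the first claim. It also follows that $|\gamma W/H|\le2\gamma/h^2$. Since $h\ge\max(\gamma,\sigma)$, we get $\sigma|\gamma W/H|\le2[\gamma,\sigma]$, and summing over the levels gives the second claim.

For the third, use
\[
\frac{\gamma W}{H(s)}-\frac\gamma{H(0)}=\frac{\gamma W}{H(s)}\cdot\frac{H(0)-H(s)}{H(0)}-\frac{s^2}{\zeta^2}\cdot\frac\gamma{H(0)} .
\]
Here $H(0)\ge\max(\gamma,\sigma)^2$ and, for $s\neq0$,
\[
\frac{|H(s)-H(0)|}{|s|}=\Big|\zeta+\gamma+\frac{\sigma^2}N\sum_j\frac{\gamma_j}{(\zeta+\gamma_j)(\gamma+\gamma_j)}\Big|\le2h+\frac{h^2}{N\gamma}\sum_j[\gamma,\gamma_j].
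\]
Therefore
\[
\frac{\sigma^2}{|s|}\Big|\frac{\gamma W}{H(s)}-\frac\gamma{H(0)}\Big|\le4[\gamma,\sigma]+\frac2N\sum_j[\gamma,\gamma_j]+[\gamma,|s|],
\]
and the sum over the levels is at most $16+8+4$.

Finally, all terms of $\Phi(0,\sigma)$ are positive. With $c=\max(\sigma,\gamma_K)$, the level for which $c/2<\gamma\le c$ contributes at least $\gamma/(\gamma^2+2c^2)\ge2/(9c)$.
\end{proof}

The effect of $Z$ is measured by the norm $\norm F_{\mathcal H_2}^2=\frac1{2\pi}\int_\R|F(\mathrm i\omega)|^2d\omega$.

\begin{lemma}\label{lem:H2}
At each level, for $\sigma\in(0,1]$ and $m=\max(\gamma,\sigma)$,
\[
\Big\lVert\frac{\sigma\Gamma}H\Big\rVert_{\mathcal H_2}^2\le20N\Big(\frac1\sigma+\frac{\gamma_{N-1}}{\sigma^2}\Big),\qquad
\Big\lVert\frac{mW\Gamma}H\Big\rVert_{\mathcal H_2}^2\le\frac{47\gamma}{m^2}\le47\min\Big(\frac1\sigma,\frac\gamma{\sigma^2}\Big).
\]
\end{lemma}
\begin{proof}
Consider first the frequencies where $|\zeta|<\sigma/2$. They form a set of length at most $\sigma$, on which $m=\sigma$ and $|H|\ge\re H\ge\frac34\sigma^2$. Hence $|\sigma\Gamma/H|^2\le64/(9\sigma^2)$ there, and this set contributes at most $2/\sigma$ to the first squared norm. Since $\norm W_{\mathcal H_2}^2\le2\gamma$ by \eqref{eq:pr}, it contributes at most $15\gamma/m^2$ to the second.

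For the other frequencies, let $F=\zeta/H$. This is a stable real rational function with $sF(s)\to1$ as $s\to\infty$. Its impulse response jumps from $0$ to $1$ at time zero, so Fourier inversion gives $\frac1{2\pi}\int\re F(\mathrm i\omega)\,d\omega=\frac12$. Moreover $\re F=|F|^2\re(1/F)>0$, that is,
\begin{equation}\label{eq:H2id}
\frac1{|H|^2}=\frac{\re F}{|\zeta|^2\re(H/\zeta)} .
\end{equation}
Let $c=\max(\sigma,\gamma_{N-1})$, and choose $j\le N-1$ with $c/2<\gamma_j\le c$. When $|\zeta|\ge\sigma/2$, \eqref{eq:pr} bounds the denominator in \eqref{eq:H2id} from below by
\[
\frac{\sigma^4\gamma_j}{N(\sigma+2\gamma_j)^2}\ge\frac{\sigma^4}{9Nc}.
\]
These frequencies thus contribute at most $18Nc/\sigma^2$ to the first squared norm. The same denominator is at least $\gamma m^2$, and $|\zeta|\ge m/2$ gives $|mW\Gamma|\le8\gamma$. They thus contribute at most $32\gamma/m^2$ to the second.
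\end{proof}

By \eqref{eq:tf}, we can write $\phi=\bar\phi+\tilde\phi$, with $\bar\phi=\Phi(s,M)g$ and $\tilde\phi=-\sum_l(W_l\Gamma_l/H_l)\dot Z^l$. Define
\[
A=M^2\Phi(0,M),\qquad \xi^t=\eps\int_0^t\big(M^2\bar\phi-Ag\big).
\]
The process $\xi$ is the accumulated difference between the flow generated by $\bar\phi$ and the flow that an instantaneous response would generate.

\begin{proposition}\label{prop:filter}
For all $T$,
\[
\nT{M\phi}\le9\nT g,\qquad\nT\xi\le28\nT g,\qquad\nT{A^{-1}M^2\tilde\phi}\le\frac{\nT g}{4\sqrt\kappa}.
\]
\end{proposition}
\begin{proof}
A stable causal filter whose modulus is at most $c$ on the imaginary axis has gain at most $c$ on $L^2[0,T]$. This holds for each sample path, so the dependence of $g$ on the clocks is harmless. The transfer function from $g$ to $\xi$ is $\sigma^2(\Phi(s,\sigma)-\Phi(0,\sigma))/s$, which is stable. Lemma~\ref{lem:gain} therefore gives $\nT\xi\le28\nT g$ and $\nT{M\bar\phi}\le8\nT g$.

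Let $F(s,\sigma)$ be stable and strictly proper, with $\norm F_{\mathcal H_2}^2\le c_1/\sigma+c_2/\sigma^2$. In the original time scale, the squared $L^2$ norm of its impulse response is $\eps\norm F_{\mathcal H_2}^2$. The isometry for compensated Poisson integrals, followed by \eqref{eq:M} and \eqref{eq:Mprop}, yields
\begin{equation}\label{eq:iso}
\nT{F\dot Z}^2\le\eps\sum_e\frac{w_e}{r_e^2}\,b_e^\top(c_1M^{-1}+c_2M^{-2})b_e\,\nT{b_e^\top y}^2\le\eps(c_1+c_2\chi^2)\nT{My}^2 .
\end{equation}
Apply this to $F=\sigma\Gamma/H$, and note that $\gamma_{N-1}\chi^2\le1$. By \eqref{eq:tf} and Lemmas~\ref{lem:gain} and~\ref{lem:H2},
\[
\nT{My}\le\nT g+\sqrt{40N\eps}\,\nT{My}.
\]
Hence $\nT{My}\le2\nT g$ at every level.

Now apply \eqref{eq:iso} to $F=mW\Gamma/H$. Let $M_+$ be obtained from $M$ by replacing each $\sigma_k$ with $\max(\sigma_k,\gamma_K)$. Since $\max(\sigma,\gamma_K)\le m$ at every level,
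\[
\nT{M_+\tilde\phi}\le2\sqrt{47\eps}\sum_{l=0}^K\min(1,\chi\sqrt{\gamma_l})\,\nT g\le50N\sqrt\eps\,\nT g=\frac{\nT g}{20\sqrt\kappa},
\]
where the sum was bounded by $N+\sum_{j\ge1}2^{-j/2}\le3.5N$. The first claim follows from $M\preceq M_+$. The third follows from $A^{-1}M^2=\Phi(0,M)^{-1}\preceq5M_+$, as all these matrices commute.
\end{proof}

\subsection{Dynamical regret}
We next bound the regret in terms of the motion of the optimum. Let $\delta^i$ be the change of $x^*$ that a replacement of agent $i$ at the current time would cause. Then $x^*$ has drift $D=\rho\sum_i\E[\delta^i\mid\text{past}]$. The proof uses a virtual iterate from which the lag $\xi$ has been removed, in the spirit of perturbed iterate analysis \cite{Man}. It measures the error in the norm of the inverse of the mean update operator, as is done for RCD in \cite{TAC}.

\begin{proposition}\label{prop:regret}
Let $P=(\rho I+\eps M)^{-1}$. Under RR or AR, the algorithm \eqref{eq:ode}--\eqref{eq:kick} satisfies
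\begin{equation}\label{eq:master}
\limsup_{T\to\infty}\frac{\E\Reg}T\le C\beta\,\sup_t\E\Big[\norm{\rho Px^*}^2+\kappa\norm{PD}^2+\rho\sum_i\norm{\delta^i}_P^2\Big].
\end{equation}
\end{proposition}
\begin{proof}
Define $U\ge0$ by $U^2=\E\int_0^T\ip{x-x^*}g\,dt$. Since $x-x^*\in\one^\perp$, the integrand equals $\ip{x-x^*}{\nabla f(x)-\nabla f(x^*)}/\beta$. Convexity, cocoercivity and strong convexity give, respectively,
\begin{equation}\label{eq:U}
\E\Reg\le\beta U^2,\qquad\nT g\le U,\qquad\nT{x-x^*}\le\sqrt\kappa\,U .
\end{equation}

Let $Q$ be the projection on the eigenvectors of $M$ with $\eps\sigma\ge\rho$. These have $\sigma\ge\max(\rho,\sigma_2)\ge\gamma_K$. Lemma~\ref{lem:gain} gives $A^{-1}\preceq5M_+M^{-2}\preceq5(M^{-1}+\gamma_KM^{-2})$. Using \eqref{eq:Mprop} and $\gamma_K\chi^2\le1$, we obtain
\begin{equation}\label{eq:ops}
b_e^\top A^{-1}b_e\le10r_e,\qquad A^{-1}Q\preceq10\eps P,\qquad\Pi-Q\preceq2\rho P .
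\end{equation}

Set $\psi=x+\eta\xi-Qx^*$. As $x$ has drift $-\eps\eta M^2\phi$, the drift of $\psi$ is $-\eps\eta(Ag+M^2\tilde\phi)-QD$. Taking the jumps into account, the drift of $V=\norm\psi_{A^{-1}}^2/(2\eps\eta)$ is
\begin{multline}\label{eq:drift}
-\ip\psi g-\Big\langle\psi,\ A^{-1}M^2\tilde\phi+\frac{A^{-1}QD}{\eps\eta}\Big\rangle
+\frac{\eps\eta}2\sum_e\frac{w_e}{r_e^2}\,b_e^\top A^{-1}b_e\,\norm{b_e^\top\phi}^2\\
+\frac\rho{2\eps\eta}\sum_i\E\big[\norm{Q\delta^i}_{A^{-1}}^2\mid\text{past}\big].
\end{multline}
We bound the expected integrals over $[0,T]$ of these four terms. Let
\[
X=2\nT{\rho Px^*},\qquad Y=\frac{10}\eta\nT{PD},\qquad J=\frac5\eta\,\E\int_0^T\rho\sum_i\norm{\delta^i}_P^2\,dt .
\]
We have $\psi-(x-x^*)=\eta\xi+(\Pi-Q)x^*$. By Proposition~\ref{prop:filter}, \eqref{eq:U} and \eqref{eq:ops},
\[
\nT{\psi-(x-x^*)}\le\tfrac14U+X,\qquad\nT\psi\le\tfrac54\sqrt\kappa\,U+X .
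\]
The first term of \eqref{eq:drift} thus contributes at most $-U^2+(U/4+X)U$. The second contributes at most $(\frac54\sqrt\kappa U+X)(U/(4\sqrt\kappa)+Y)$. The third contributes at most $5\eps\eta\nT{M\phi}^2\le U^2/16$, and the fourth at most $J$. Since $V^T\ge0$,
\[
\tfrac38U^2\le\E V^0+\tfrac54\big(X+\sqrt\kappa\,Y\big)U+XY+J .
\]
Hence $U^2\le C(\E V^0+X^2+\kappa Y^2+J)$. The term $\E V^0$ does not depend on $T$, and \eqref{eq:U} concludes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
On every network, for every $\rho>0$ and every dimension $p$, the distributed algorithm \eqref{eq:ode}--\eqref{eq:kick} is feasible at all times. Under RR, for every distribution of types,
\begin{equation}\label{eq:mainRR}
\limsup_{T\to\infty}\frac{\E\Reg}{\E\Pot}\le C\kappa^5\log^2(2\chi)\,S .
\end{equation}
Under AR, for every adversary,
\begin{equation}\label{eq:mainAR}
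\limsup_{T\to\infty}\frac{\E\Reg}T\le C\kappa^7\log^4(2\chi)\,\beta n\,(S+B).
\end{equation}
\end{theorem}
\begin{proof}
Feasibility is immediate from \eqref{eq:kick}. We have $\rho P\preceq I$ and $P\preceq\eps^{-1}(\rho I+M)^{-1}$, so \eqref{eq:Sequiv} gives
\begin{equation}\label{eq:trP}
\tr\big((\rho P)^2\big)\le\tr(\rho P)\le(n-1)S/\eps .
\end{equation}
With $c_i=\E[\norm{\delta_i^i}\mid\text{past}]$, Lemma~\ref{lem:jump} gives
\begin{equation}\label{eq:D}
\norm{D_j}\le\rho\Big(c_j+\frac\kappa{n-1}\sum_{i\ne j}c_i\Big).
\end{equation}

Consider RR. By \eqref{eq:D} and \eqref{eq:jumpRR}, $\E\norm D^2\le\rho^2(1+\kappa)^2\sum_i\E c_i^2\le16\kappa^2\rho^2\Sigma$. Identity \eqref{eq:sym} applies to $x^*$, to $D$, and to $\delta^i$ with a uniformly random index $i$. By \eqref{eq:jumpRR} and \eqref{eq:trP}, the expectation in \eqref{eq:master} is then at most
\[
(1+16\kappa^3+8\kappa)\,\Sigma S/\eps .
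\]
Since $\E\Pot\ge\alpha\Sigma T/2$ and $1/\eps\le C\kappa\log^2(2\chi)$, we obtain \eqref{eq:mainRR}.

Consider AR. Lemma~\ref{lem:jump} and \eqref{eq:D} give $\norm{x_i^*}\le2\kappa$, $\norm{\delta_i^i}\le4\kappa$ and $\norm{D_j}\le8\kappa^2\rho$. By the definition of $B$,
\[
\norm{\rho Px^*}^2+\kappa\norm{PD}^2\le(4\kappa^2+64\kappa^5)\,nB/\eps^2 .
\]
Separating the block $i$ of $\delta^i$ from the other blocks, and using $\norm P\le\tr P$, gives
\[
\norm{\delta^i}_P^2\le2\norm{\delta_i^i}^2\Big(P_{ii}+\frac{\kappa\tr P}{n-1}\Big).
\]
Thus $\rho\sum_i\norm{\delta^i}_P^2\le96\kappa^3nS/\eps$ by \eqref{eq:trP}. Substituting in \eqref{eq:master} proves \eqref{eq:mainAR}.
\end{proof}

Theorems~\ref{thm:RR} and~\ref{thm:main} show that, for each distribution of types, the distributed algorithm is within a factor $C\kappa^6\log^2(2\chi)$ of the best omniscient algorithm designed for that distribution. This factor involves neither $\rho$, nor $p$, nor the spectral gap, and it depends on the network only through $\chi$.

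\begin{remark}\label{rem:param}
The weights $r_e$ can be computed offline by the iteration in Lemma~\ref{lem:M}. They can also be avoided. This section used only $M^2=\sum_ew_eb_eb_e^\top/r_e\preceq I$, $b_e^\top M^{-1}b_e\le r_e$ and $b_e^\top M^{-2}b_e\le\chi^2r_e$. For any $\bar\chi\ge\chi$, these relations remain true if $\chi$, $r_e$ and $M$ are replaced by $\bar\chi$, $2\bar\chi$ and $\sqrt{L/(2\bar\chi)}$. By \eqref{eq:Mprop} and \eqref{eq:Sequiv}, the bound \eqref{eq:mainRR} then holds with $\sqrt{\bar\chi}\log^2(2\bar\chi)$ in place of $\log^2(2\chi)$. With $w_e=1/\Delta$ and $\gamma_K\le\rho$, the agents thus only need to know $\alpha$, $\beta$, $\Delta$ and $\rho$.
\end{remark}

\subsection{The case of bounded degrees}
When $\chi$ is bounded, \eqref{eq:Mprop} gives $\sigma_k\asymp\sqrt{\mu_k}$. For fixed $\kappa$, the optimal ratio of regret to potential benefit under RR is then of order
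\begin{equation}\label{eq:sqrtlaw}
\frac1{n-1}\sum_{k=2}^n\frac\rho{\rho+\sqrt{\mu_k}},
\end{equation}
for distributed and omniscient algorithms alike. This quantity can be bounded independently of the topology.

\begin{cor}\label{cor:deg}
Let $G$ be connected with maximum degree $\Delta$, and let $w_e=1/\Delta$ and $\rho\le1/2$. Under RR, the algorithm \eqref{eq:ode}--\eqref{eq:kick} satisfies
\[
\liminf_{T\to\infty}\frac{\E\Ben}{\E\Pot}\ge1-C\kappa^5\Delta\log^2(2\Delta)\ \rho\log\frac1\rho .
\]
For fixed $\Delta$, it suffices that each agent store $O(\log(1/\rho))$ vectors.
\end{cor}
\begin{proof}
We bound $\mu_k$ by the spectral embedding argument of \cite{LO}. The projection on the eigenvectors $2,\dots,k$ of $L$ has a diagonal entry $c\ge(k-1)/n$, say at node $i$. Its $i$-th column $u$ satisfies $u_i=\norm u^2=c$ and $u^\top Lu\le\mu_kc$.

Let $R=c/(4\chi\mu_k)$. Effective resistance is a metric, so a node $j$ at graph distance at most $R$ from $i$ satisfies $(u_i-u_j)^2\le R\chi\,u^\top Lu\le c^2/4$, and hence $u_j\ge c/2$. Since $u\in\one^\perp$, some node is farther away. By connectivity, at least $R$ nodes lie within distance $R$. Thus $c\ge Rc^2/4$, that is, $\mu_k\ge c^2/(16\chi)$.

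By \eqref{eq:Mprop}, $\sigma_k\ge(k-1)/(6\chi n)$. Comparing the sum in \eqref{eq:Sequiv} with an integral gives $S\le24\chi\rho\log(1+1/\rho)$. The bound follows from \eqref{eq:mainRR} and $\chi\le\Delta$. Each agent stores $(K+1)(N+4)$ auxiliary vectors, and one can take $K=\max(N,\lceil\log_2(1/\rho)\rceil)$.
\end{proof}

For comparison, RCD with step size $\tau$ performs $x^+=x-\tau b_eb_e^\top\nabla f(x)$. Its regret is at least \eqref{eq:sqrtlaw} without the square root.

\begin{proposition}\label{prop:RCD}
Under RR with $\kappa=1$, RCD with any step size $\tau\in(0,1/\beta]$ satisfies
\[
\liminf_{T\to\infty}\frac{\E\Reg}{\E\Pot}\ge\frac1{n-1}\sum_{k=2}^n\frac\rho{\rho+\mu_k}.
\]
\end{proposition}
\begin{proof}
Let $\bar x$ be the conditional mean of $x$ given all types and replacement times. Then $\dot{\bar x}=-\tau\beta L(\bar x-x^*)$, and $\E\norm{x-x^*}^2\ge\E\norm{\bar x-x^*}^2$ by Jensen's inequality. Along the $k$-th eigenvector of $L$, the process $x^*=\Pi a$ is stationary and centered, with variance $\Sigma/(n-1)$ and autocorrelation $e^{-\rho|t|}$. Let $c=\tau\beta\mu_k\le\mu_k$. Along this eigenvector, the variance of $\bar x$ and its covariance with $x^*$ both converge to $\frac c{c+\rho}\cdot\frac\Sigma{n-1}$. The mean squared difference therefore converges to $\frac\rho{\rho+c}\cdot\frac\Sigma{n-1}$. It remains to sum over $k$ and apply \eqref{eq:sandwich}.
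\end{proof}

Inserting the standard Laplacian spectra in \eqref{eq:sqrtlaw} and in Proposition~\ref{prop:RCD} gives the following lost fractions of the potential benefit under RR, for $w_e=1/\Delta$ and $1/n\le\rho\le1/2$.
\begin{center}
\begin{tabular}{llcc}
\hline
Network & Spectrum & Optimal algorithm & RCD ($\kappa=1$)\\
\hline
Cycle & $\mu_k\asymp(k/n)^2$ & $\Theta(\rho\log(1/\rho))$ & $\Omega(\sqrt\rho)$\\
Two-dimensional square torus & $\mu_k\asymp k/n$ & $\Theta(\rho)$ & $\Omega(\rho\log(1/\rho))$\\
Complete graph & $\mu_k\asymp1$ & $\Theta(\rho)$ & $\Omega(\rho)$\\
\hline
\end{tabular}
\end{center}
RCD is thus suboptimal by an unbounded factor, and the dependence on $\rho$ in Corollary~\ref{cor:deg} cannot be improved.

Adversarial replacements behave differently. On the cycle, testing \eqref{eq:B} with the slowest eigenvector shows that $B\asymp\min(1,n\rho)^2$. Once $n\ge1/\rho$, an adversary can therefore force a regret of order $\beta n$ per unit time. For fixed $\kappa$, this is the order of the worst-case regret of selfish agents.

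\section{Conclusion}
We characterized the dynamical regret of open resource allocation on arbitrary networks through the exchange matrix, for both random and adversarial replacements. The lower bounds hold for algorithms that observe the whole system, and a distributed first-order algorithm attains them up to powers of $\kappa$ and $\log(2\chi)$. Under random replacements, every connected network of bounded degree performs within a factor $O(\log(1/\rho))$ of the complete graph.

Several questions remain. We did not optimize the numerical constants or the powers of $\kappa$; on the complete graph, the bound for RCD in \cite{src} has a better dependence on $\kappa$. We do not know whether the factors $\log(2\chi)$ are necessary for distributed algorithms. Finally, it would be useful to reach the same rates under sign constraints, without the hand-over of memory, and when arrivals and departures change the graph itself.

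\end{document}
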